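\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{algorithm}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\def\d{\delta}
\def\ep{\varepsilon}
\def\la{\lambda}
\def\EE{{\mathbb E}}
\def\PP{{\mathbb P}}
\def\RR{{\mathbb R}}
\def\l{\langle}
\def\r{\rangle}

\begin{document}

\title[Saturation of a stochastic heavy-ball method]{Saturation of a stochastic heavy-ball method with discrepancy-based step sizes for linear ill-posed problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the stochastic heavy-ball method of Jin and Liu when the step size $\mu/\|A_i\|^2$, $0<\mu<1$, is set to zero whenever the selected residual is at most $\tau$ times its noise level. This rule was proposed, on numerical evidence, as a remedy for semi-convergence. We show that it loses the mean square rate $O(\d)$ which {\it a priori} stopping gives under the benchmark source condition. For $\tau\ge(1-\mu)^{-1/2}$ the mean square error settles at $O(\d^\theta)$, where $\theta=2(1-\mu)/(3-\mu)$. No larger exponent is valid for all systems, even for compact operators and arbitrarily smooth solutions. With a fixed number of equations and comparable noise levels, the same rate holds in probability for $\tau>2/(2-\mu)$. For $\tau<2/(2-\mu)$ there is a system of two equations on which the limiting error is unbounded over the source set and the admissible data. For $\tau\ge(1-\mu)^{-1/2}$, restarts restore the rate $O(\d)$.
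\end{abstract}

\maketitle

\section{\bf Introduction}

Let $X,Y_1,\dots,Y_p$ be real Hilbert spaces and let $A_i:X\to Y_i$ be nonzero bounded linear operators. We are concerned with the consistent ill-posed system
\begin{align}\label{sys}
A_ix=y_i,\quad i=1,\dots,p,
\end{align}
which is the usual model for tomography and for integral equations with sampled data \cite{EHN}. We write $Ax=(A_1x,\dots,A_px)$ and denote by $x^\dag$ the solution closest to an initial guess $x_0$. The available data satisfy
$$
\|y_i^\d-y_i\|\le\d_i,\qquad \d:=(\d_1^2+\dots+\d_p^2)^{1/2}.
$$

Building on Polyak's momentum \cite{P} and on its stochastic version in \cite{SGD}, Jin and Liu \cite{JL} analyzed the iteration
\begin{align}\label{SHB}
x_{n+1}^\d=x_n^\d-\frac{\eta_n}{n+2}A_{i_n}^*(A_{i_n}x_n^\d-y_{i_n}^\d)+\frac{n}{n+2}(x_n^\d-x_{n-1}^\d),
\end{align}
where the indices $i_n$ are independent and uniform on $\{1,\dots,p\}$. For $\eta_n=\mu/\|A_{i_n}\|^2$ with $0<\mu<1$, their results give $\EE[\|x_n^\d-x^\dag\|^2]=O(\d)$ at $n\sim p/\d$ under the benchmark source condition $x^\dag-x_0\in\mbox{Ran}(A^*)$. This stopping index requires knowledge of the smoothness of $x^\dag$. They therefore proposed to let the iteration run with
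\begin{align}\label{DP}
\eta_n=\begin{cases}\mu/\|A_{i_n}\|^2&\mbox{if }\|A_{i_n}x_n^\d-y_{i_n}^\d\|>\tau\d_{i_n},\\ 0&\mbox{otherwise}.\end{cases}
\end{align}
In their experiments this rule greatly reduces semi-convergence, and they left its analysis open.

Rules of this kind go back to the loping Landweber--Kaczmarz method \cite{HLS}, and were used for stochastic mirror descent in \cite{JLZ}. The discrepancy principle as a stopping rule for stochastic gradient descent is studied in \cite{JJ,JPS}. These methods have no momentum, and do not move when the step size vanishes. In contrast, (\ref{SHB}) keeps moving and can leave the set where the residuals are small. Gu and Jin \cite{GJ} recently proved convergence of a stochastic heavy-ball method under an {\it a posteriori} rule. Their step sizes and momentum coefficients are chosen adaptively to decrease the error, so their analysis does not cover (\ref{SHB})--(\ref{DP}). For deterministic two-step methods it is well known that finite qualification can make the discrepancy principle suboptimal \cite{EHN,H,K,N}; see also \cite{BDES} for saturation of the corresponding flow. That theory rests on spectral filters, which are not available for a random and nonlinear iteration.

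We determine how much of the rate in \cite{JL} survives under (\ref{DP}). Put
\begin{align}\label{theta}
a:=\frac{1-\mu}{2},\qquad \theta:=\frac{2a}{1+a}=\frac{2(1-\mu)}{3-\mu}.
\end{align}
Our results are as follows. All upper bounds assume the benchmark source condition.
\begin{itemize}
\item If $\tau\ge(1-\mu)^{-1/2}$, the mean square error is $O(\d^\theta)$ for all $n\ge p/\d$ (Theorem \ref{thm:up}).
\item The exponent $\theta$ cannot be increased, whatever $\tau$ is. For each $\ep>0$ we construct one system of compact operators, one arbitrarily smooth solution and one noise direction such that, almost surely for all small $\d$, the squared error eventually stays above $\d^{\theta+\ep}$ (Theorem \ref{thm:low}). The number of equations depends on $\ep$. For every fixed $p$, the exponent $2/3$ cannot be exceeded.
\item If $\tau>2/(2-\mu)$ and all $\d_i>0$, the iterates converge almost surely. Their limit has squared error $O(\d^\theta)$ in probability as long as $\d/\min_i\d_i$ is bounded (Theorem \ref{thm:prob}). If $\tau<2/(2-\mu)$, no bound that is uniform over the source set holds, already for $p=2$ (Theorem \ref{thm:tau}).
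\item If $\tau\ge(1-\mu)^{-1/2}$, restarting after stages of doubling length gives the rate $O(\d)$ with no stopping rule (Theorem \ref{thm:restart}).
\end{itemize}
Thus the saturation level depends on the step size, and $\theta\to0$ as $\mu\to1$. For the value $\mu=0.6$ used in \cite[Example 4.1]{JL} we have $\theta=1/3$. The value $\tau=1.4$ used there is slightly below the threshold $2/(2-\mu)=10/7$.

The exponent has a simple explanation. Momentum makes the residual oscillate, and random sampling feeds energy into the oscillation. As a result the squared residual may decay only like $n^{-(3-\mu)/2}$, compared with $n^{-3/2}$ for a single equation. The rule (\ref{DP}) then keeps the step size positive for about $\d^{-4/(3-\mu)}$ steps, and $n$ such steps can produce a squared error of about $n\d^2$. Exponents that depend on the strength of the randomness are familiar from Schr\"odinger operators with decaying random potentials \cite{KLS}, although we use no result from that theory.

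Section \ref{sect2} contains the upper bounds and Section \ref{sect3} the lower bounds. Section \ref{sect4} lists what remains open.

\section{\bf Convergence analysis}\label{sect2}

The method under study is the following.

\begin{algorithm}\label{alg}
Fix $0<\mu<1$, $\tau\ge1$ and $x_{-1}^\d=x_0^\d=x_0$. For $n\ge0$, draw $i_n$ uniformly from $\{1,\dots,p\}$, independently of the past, and compute $x_{n+1}^\d$ from (\ref{SHB}) and (\ref{DP}).
\end{algorithm}

The iterates do not change if $A_i$, $y_i$, $y_i^\d$ and $\d_i$ are multiplied by the same positive number. We therefore assume throughout that $\|A_i\|=1$ for all $i$. We allow $\d_i=0$ unless stated otherwise. The source condition is used in the form
\begin{align}\label{SC}
x^\dag-x_0=A^*w^\dag,\qquad \max\{\|w^\dag\|,\|x^\dag-x_0\|,\d\}\le\rho.
\end{align}
By homogeneity it suffices to give the proofs for $\rho=1$. In this section $C$ denotes constants that depend only on $\mu$ and $\tau$, unless stated otherwise.

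Let $\EE_n$ be the conditional expectation given $i_0,\dots,i_{n-1}$. We need three standard facts about adapted sequences \cite{RS,W}.
\begin{itemize}
\item[(M1)] A nonnegative supermartingale satisfies $\PP(\sup_{n\ge N}Z_n\ge t)\le\EE[Z_N]/t$.
\item[(M2)] If $Z_n,b_n,c_n\ge0$, $\EE_n[Z_{n+1}]\le Z_n+b_n-c_n$ and $\sum b_n<\infty$ almost surely, then $\sum c_n<\infty$ almost surely.
\item[(M3)] Almost surely, a square integrable martingale converges if the sum of the conditional variances of its increments is finite, and otherwise is of smaller order than the partial sums of these variances.
\end{itemize}

Set $e_n=x_n^\d-x^\dag$ and $r_{n,i}=A_ix_n^\d-y_i^\d$. Let $\chi_{n,i}=1$ if $\|r_{n,i}\|>\tau\d_i$, and $\chi_{n,i}=0$ otherwise. We call step $n$ {\it active} if $\chi_{n,i_n}=1$. As in \cite{JL,SGD}, the variable $z_n:=e_n+n(e_n-e_{n-1})$ turns (\ref{SHB}) into
\begin{align}\label{IMA}
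z_{n+1}=z_n-g_n,\qquad e_n=\frac{1}{n+1}\sum_{k=0}^nz_k,\qquad g_n:=\mu\chi_{n,i_n}A_{i_n}^*r_{n,i_n}.
\end{align}

\subsection{\bf Energy estimates}

The starting point is that (\ref{DP}) produces stochastic subgradients of a convex function. Define
$$
F(x)=\frac{\mu}{p}\sum_{i=1}^p\left(\|A_ix-y_i^\d\|^2-\tau^2\d_i^2\right)_+,\qquad F_n=F(x_n^\d),
$$
and
$$
S_n=\frac{\mu}{p}\sum_{i=1}^p\chi_{n,i}\|r_{n,i}\|^2,\qquad T_n=\frac{\mu}{p}\sum_{i=1}^p\chi_{n,i}\d_i\|r_{n,i}\|,\qquad V_n=\|z_n\|^2+nF_{n-1}.
$$
The definitions and the Cauchy--Schwarz inequality give
\begin{align}\label{FST}
F_n\le S_n\le F_n+\tau^2\d^2/p,\qquad T_n\le\d\sqrt{S_n/p},\qquad T_n\le S_n/\tau.
\end{align}

\begin{lemma}\label{lem:basic}
For $0\le b\le1$ and $n\ge0$,
\begin{align}\label{basic}
\EE_n[\|z_{n+1}-be_n\|^2]+nF_n\le\|z_n-be_n\|^2+nF_{n-1}-2(1-b)(S_n-T_n)+\mu S_n.
\end{align}
Moreover,
\begin{align}
\EE_n[V_{n+1}]&\le V_n-aS_n+\d^2/(ap),\label{V1}\\
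\EE_n[V_{n+1}]&\le V_n+F_n-(2-\mu-2/\tau)S_n,\label{V2}
\end{align}
and $\{V_n\}$ is a supermartingale if $\tau\ge(1-\mu)^{-1/2}$.
\end{lemma}

\begin{proof}
Let $\bar g_n=\EE_n[g_n]$. Each summand of $F$ is the maximum of zero and a convex quadratic, so $2\bar g_n$ is a subgradient of $F$ at $x_n^\d$. Hence $2\l\bar g_n,e_n-e_{n-1}\r\ge F_n-F_{n-1}$. Since $\|A_ie_n-r_{n,i}\|\le\d_i$, we have $\l\bar g_n,e_n\r\ge S_n-T_n$. Also $\EE_n[\|g_n\|^2]\le\mu S_n$. Expanding $\|z_n-be_n-g_n\|^2$ and using $z_n-be_n=(1-b)e_n+n(e_n-e_{n-1})$ gives (\ref{basic}).

For $b=0$ this reads
$$
\EE_n[V_{n+1}]-V_n\le F_n-(2-\mu)S_n+2T_n,
$$
and (\ref{V1}) and (\ref{V2}) follow from (\ref{FST}). The right hand side equals
$$
-\frac{\mu}{p}\sum_{i=1}^p\chi_{n,i}\left((1-\mu)\|r_{n,i}\|^2-2\d_i\|r_{n,i}\|+\tau^2\d_i^2\right),
$$
which is nonpositive when $(1-\mu)\tau^2\ge1$.
\end{proof}

The next lemma adapts the combination of primal and dual energies in \cite[Sections 2.2 and 3]{JL}. It shows that the rate $O(\d)$ is still reached at $n\sim p/\d$.

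\begin{lemma}\label{lem:dual}
Let (\ref{SC}) hold with $\rho=1$. Then $\EE[V_p]\le C$ and
\begin{align}\label{early}
\EE[\|e_{n-1}\|^2]\le C\left(\frac pn+\frac{n\d^2}{p}\right),\quad n\ge1.
\end{align}
\end{lemma}

\begin{proof}
Let $u_0=-w^\dag$, and obtain $u_{n+1}$ from $u_n$ by subtracting $\mu\chi_{n,i_n}r_{n,i_n}$ from its $i_n$-th component. Then $z_n=A^*u_n$. For either value of $\chi_{n,i}$ we have $\|\chi_{n,i}r_{n,i}-A_ie_n\|\le(\tau+1)\d_i$. Therefore
$$
\EE_n[\|u_{n+1}\|^2]\le\|u_n\|^2-\frac{2\mu}{p}\l z_n,e_n\r+\frac{2(\tau+1)\d}{p}\|u_n\|+S_n.
$$
We also have
\begin{align}\label{pol}
2\l z_n,e_n\r=(n+2)\|e_n\|^2-n\|e_{n-1}\|^2+n\|e_n-e_{n-1}\|^2.
\end{align}
Together with (\ref{V1}), this shows that $\Phi_n:=\|u_n\|^2+\frac{\mu n}{p}\|e_{n-1}\|^2+V_n/a$ satisfies
\begin{align}\label{Phi}
\EE[\Phi_{n+1}]\le\EE[\Phi_n]+\frac{2(\tau+1)\d}{p}\sqrt{\EE[\Phi_n]}+\frac{\d^2}{a^2p}.
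\end{align}
Since $\Phi_0\le1+1/a$ and $\d\le1$, induction gives
\begin{align}\label{Phi2}
\sqrt{\EE[\Phi_n]}\le\frac2a+\left(\tau+1+\frac1a\right)\frac{n\d}{p}.
\end{align}
Both assertions follow.
\end{proof}

To control the iterates beyond $n\sim p/\d$ we need the decay of $V_n$ itself, which is slower than that of the error. We use a shifted energy, in the spirit of those for flows with vanishing damping \cite{ADR,SBC}. The shift is chosen to balance the sampling term $\mu S_n$ exactly.

\begin{lemma}\label{lem:V}
Let (\ref{SC}) hold with $\rho=1$. Then
$$
\EE[V_n]\le C\left(\Big(\frac pn\Big)^a+\frac{n\d^2}{p}\right),\quad n\ge p.
$$
\end{lemma}

\begin{proof}
Let $b=a/2$ and $\tilde F_n=F_n+\tau^2\d^2/p$, and define
$$
W_n=\|z_n-be_{n-1}\|^2+(n+a)\tilde F_{n-1},\qquad\omega_n=\sqrt{\EE[W_n]}.
$$
Because $2(1-b)-\mu=1+a$, it follows from (\ref{basic}) and (\ref{FST}) that
\begin{align*}
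\EE_n[W_{n+1}]&\le\|z_n-be_n\|^2+n\tilde F_{n-1}+(1+a)(\tilde F_n-S_n)+2T_n\\
&\le\|z_n-be_n\|^2+n\tilde F_{n-1}+2(\tau+1)\d\sqrt{\tilde F_n/p}.
\end{align*}
From $(n+1)e_n=ne_{n-1}+z_n$ we get
$$
z_n-be_n=\Big(1-\frac{b}{n+1}\Big)(z_n-be_{n-1})+\frac{b(1-b)}{n+1}e_{n-1}.
$$
Moreover $(1-\frac{b}{n+1})^2(n+a)\ge(1-\frac{a}{n+1})(n+a)\ge n$ and $(n+1)\tilde F_n\le W_{n+1}$. Minkowski's and Jensen's inequalities thus give
$$
\omega_{n+1}^2\le\left(\Big(1-\frac{b}{n+1}\Big)\omega_n+\frac{\sqrt{\EE[\|e_{n-1}\|^2]}}{n+1}\right)^2+\frac{2(\tau+1)\d}{\sqrt{p(n+1)}}\,\omega_{n+1}.
$$
For nonnegative numbers, $\omega^2\le h^2+k\omega$ implies $\omega\le h+k$. Using (\ref{early}) we obtain
$$
\omega_{n+1}\le\Big(1-\frac{b}{n+1}\Big)\omega_n+\frac Cn\left(\sqrt{p/n}+\d\sqrt{n/p}\right).
$$
Multiply by $(n+2)^b$, note that $(1-\frac b{n+1})(n+2)^b\le(n+1)^b$, and sum from $p$ on. Since $\omega_p\le C$ by Lemma \ref{lem:dual} and $b<1/4$, we find for $n\ge p$ that
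$$
(n+1)^b\omega_n\le Cp^b+C\d n^b\sqrt{n/p}.
$$
The claim now follows from $V_n\le2W_n+2\|e_{n-1}\|^2$ and (\ref{early}).
\end{proof}

\subsection{\bf Rate of convergence}

For $0<\d\le1$, the two terms in Lemma \ref{lem:V} are balanced at $N:=\lceil p\d^{-2/(1+a)}\rceil$. Lemmas \ref{lem:dual} and \ref{lem:V} give
\begin{align}\label{atN}
\EE[V_N]+\EE[\|e_{N-1}\|^2]\le C\d^\theta,\qquad\d^\theta\le N\d^2/p\le2\d^\theta.
\end{align}

\begin{theorem}\label{thm:up}
Let $\tau\ge(1-\mu)^{-1/2}$ and $\d>0$, and assume (\ref{SC}). Then Algorithm \ref{alg} satisfies
$$
\EE[\|x_n^\d-x^\dag\|^2]\le C\left(\frac{p\rho^2}{n+1}+\rho^{2-\theta}\d^\theta\right)\quad\mbox{for all }n\ge0,
$$
where $C$ depends only on $\mu$ and $\tau$.
\end{theorem}

\begin{proof}
For $n<N$ this follows from (\ref{early}) and (\ref{atN}). For $k\ge N$, Lemma \ref{lem:basic} gives $\EE[\|z_k\|^2]\le\EE[V_N]\le C\d^\theta$. By (\ref{IMA}), $e_n$ is a convex combination of $e_{N-1},z_N,\dots,z_n$ when $n\ge N$, which proves the remaining case.
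\end{proof}

For smaller $\tau$ our estimates no longer make $V_n$ a supermartingale. They do so once the residuals have come close to their thresholds. This allows us to reach $2/(2-\mu)$, the familiar threshold above which an active step without momentum decreases the error.

\begin{theorem}\label{thm:prob}
Let $\tau>2/(2-\mu)$ and $\d_i>0$ for all $i$. Almost surely, Algorithm \ref{alg} has only finitely many active steps and $x_n^\d$ converges to a limit $x_\infty^\d$. If (\ref{SC}) holds, then for each $\ep>0$ there is a constant $C_\ep$, depending only on $\mu$, $\tau$, $\ep$ and an upper bound for $\d/\min_i\d_i$, such that
$$
\PP\left(\|x_\infty^\d-x^\dag\|^2>C_\ep\rho^{2-\theta}\d^\theta\right)\le\ep.
$$
\end{theorem}

\begin{proof}
Let $c_0=\min\{1,2-\mu-2/\tau\}>0$. By (\ref{V2}) and $F_n\le S_n$ we have $\EE_n[\|z_{n+1}\|^2+(n+c_0)F_n]\le V_n$, and hence
$$
\EE_n[V_{n+1}]\le\frac{n+1}{n+c_0}V_n.
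$$
The product $\prod_{k<n}\frac{k+1}{k+c_0}$ is comparable to $n^{1-c_0}$. By (M1), almost surely $F_{n-1}\le V_n/n=O(n^{-c_0})$.

Either $S_n=F_n=0$, or $S_n\ge s_0:=\mu\tau^2\min_i\d_i^2/p$. Consequently
\begin{align}\label{small}
F_n\le c_0s_0/2\quad\Longrightarrow\quad F_n\le c_0S_n/2.
\end{align}
Thus, almost surely, only finitely many of the numbers $b_n=(F_n-c_0S_n/2)_+$ are nonzero. Since $\EE_n[V_{n+1}]\le V_n+b_n-c_0S_n/2$, (M2) gives $\sum S_n<\infty$, so that $S_n=0$ for all large $n$. Then $z_n$ is eventually constant, and $e_n$ converges to that constant.

Now assume (\ref{SC}). By (M1) and (\ref{atN}), with probability at least $1-\ep/2$ we have
$$
F_{n-1}\le V_n/n\le C\ep^{-1}(N/n)^{c_0}\d^2/p\quad\mbox{for all }n\ge N.
$$
On this event $F_n\le c_0s_0/2$ for all $n\ge LN$, where the integer $L$ depends only on the quantities listed in the theorem. Let $T$ be the first $n\ge LN$ with $F_n>c_0s_0/2$. Then $\PP(T<\infty)\le\ep/2$. By (\ref{V2}) and (\ref{small}), $\{V_{\min(n,T)}\}_{n\ge LN}$ is a supermartingale. Its initial mean is at most $CL\d^\theta$ by Lemma \ref{lem:V}. A second use of (M1), together with $\|z_n\|^2\le V_n$, completes the proof.
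\end{proof}

\subsection{\bf Restarts}

The loss of accuracy disappears if the accumulated momentum is discarded from time to time.

\begin{theorem}\label{thm:restart}
Let $\tau\ge(1-\mu)^{-1/2}$ and assume (\ref{SC}). For $k=0,1,\dots$, run Algorithm \ref{alg} for $2^kp$ steps, with $n$ reset to zero and with the last iterate of the preceding stage as initial guess. The iterate $\tilde x_m^\d$ obtained after $m$ steps in total satisfies
$$
\EE[\|\tilde x_m^\d-x^\dag\|^2]\le C\left(\frac{p\rho^2}{m+1}+\rho\d\right).
$$
\end{theorem}

\begin{proof}
Inequality (\ref{Phi}) holds within each stage. A stage of length $\ell$ ends with the error $e_\ell=A^*\bar u$, where $\bar u$ is the mean of $u_0,\dots,u_\ell$. Start the next stage with $u_0=\bar u$. By convexity, the new value $\Phi_0=\|\bar u\|^2+\|e_\ell\|^2/a$ is at most the mean of the old values $\Phi_0,\dots,\Phi_\ell$. Hence (\ref{Phi2}) remains valid, with the total number of steps in place of $n$ on its right hand side. Applying it to stage $k$ prolonged by one step shows that the output of this stage has mean square error at most $C(2^{-k}+2^k\d^2)$.

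By Lemma \ref{lem:basic} and (\ref{IMA}), no iterate of a stage has a larger mean square error than the initial guess of that stage. The mean square error is therefore at most $1$ in stage $0$, and at most
$$
C\min_{0\le j<k}(2^{-j}+2^j\d^2)\le C(2^{-k}+\d)
$$
in stage $k\ge1$. Since $m\le2^{k+1}p$ in stage $k$, the result follows.
\end{proof}

\section{\bf Lower bounds}\label{sect3}

Our main example has two components. A finite-dimensional component carries the initial error and keeps the steps active. An ill-posed component carries the noise and amplifies it at each active step. We write $|\cdot|$ for the Euclidean norm.

\subsection{\bf Propagation of noise}

Let $H_1,\dots,H_p$ be symmetric positive definite $d\times d$ matrices of norm one, and let $0\ne\hat e_0\in\RR^d$. On $X=Y_i=\RR^d\times\ell^2$ define
\begin{align}\label{ex}
A_i=H_i^{1/2}\oplus\mbox{diag}(2^{-j/2})_{j\ge1},\qquad x_0=0,\qquad x^\dag=(-\hat e_0,0).
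\end{align}
These operators are compact and injective and have norm one. The solution $x^\dag$ belongs to the range of every power of $A^*A$. We use the data
\begin{align}\label{data}
y_i^\d=A_ix^\dag+\d_i\xi,\qquad\d_i=\d/\sqrt p,\qquad\xi=\left(0,(1/(2j))_{j\ge1}\right),
\end{align}
which are admissible because $\|\xi\|<1$. With exact data, the first component of (\ref{IMA}) becomes
\begin{align}\label{clock}
\hat z_{n+1}=\hat z_n-\mu H_{i_n}\hat e_n,\qquad\hat e_n=\frac1{n+1}\sum_{k=0}^n\hat z_k,\qquad\hat z_0=\hat e_0.
\end{align}

\begin{lemma}\label{lem:noise}
Let $\nu>1$ and $\ep>0$, and fix a sample path on which $\liminf_{n\to\infty}n^\nu|\hat e_n|^2>0$. On this path, Algorithm \ref{alg} applied to (\ref{ex})--(\ref{data}) satisfies, for all sufficiently small $\d$,
$$
\inf_{n\ge\d^{-2}}\|x_n^\d-x^\dag\|^2\ge\d^{2-2/\nu+\ep}.
$$
\end{lemma}

\begin{proof}
Let $M_k$ be the number of active steps among $0,\dots,k-1$, and let $\bar M_n=\frac1{n+1}\sum_{k=0}^nM_k$. Both sequences are nondecreasing.

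We first bound $\bar M_n$ from below. There are $n_0$ and $c>0$ such that $|\hat e_n|^2\ge c(n+1)^{-\nu}$, except for some $n<n_0$ with $\hat e_n=0$. Hence there is $c'>0$ such that
$$
\min_i|H_i^{1/2}\hat e_n|>\tau\d\quad\mbox{whenever }n<N_\d:=\lfloor c'\d^{-2/\nu}\rfloor\mbox{ and }\hat e_n\ne0.
$$
The noise has no component in $\RR^d$. By induction, the first component of $e_n$ therefore equals $\hat e_n$ for $n\le N_\d$. Indeed, step $n<N_\d$ is active if $\hat e_n\ne0$, and otherwise the first component of $g_n$ vanishes in any case. Thus $M_k\ge k-n_0$ for $k\le N_\d$. For small $\d$ we have $N_\d\le\d^{-2}$, and so
\begin{align}\label{count}
\bar M_n\ge N_\d/4\ge1\quad\mbox{for all }n\ge\d^{-2}.
\end{align}

Fix such an $n$ and choose $j\ge1$ with $2\bar M_n\le2^j<4\bar M_n$. Put $s=2^{-j/2}$ and $\beta=\d/(2j\sqrt p)$. The $j$-th coordinates $z_k^j$ and $e_k^j$ of the second components satisfy $z_0^j=0$ and
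$$
z_{k+1}^j=z_k^j+\mu s\chi_{k,i_k}(\beta-se_k^j).
$$
We claim that $\frac12\mu s\beta M_k\le z_k^j\le\mu s\beta M_k$ for $k\le n$. If this holds up to $k$, then averaging gives $0\le se_k^j\le\beta s^2\bar M_n\le\beta/2$, and the claim follows for $k+1$. Averaging once more, we obtain
$$
\|e_n\|^2\ge\Big(\frac12\mu s\beta\bar M_n\Big)^2\ge\frac{\mu^2\d^2\bar M_n}{64p\,(\log_2(4\bar M_n))^2}.
$$
Combining this with (\ref{count}) proves the lemma.
\end{proof}

\subsection{\bf Slow decay of the residual}

Lemma \ref{lem:noise} needs a lower bound on $|\hat e_n|$ along the path and at every large $n$. A bound on its mean would not suffice, and the iterates oscillate. We choose matrices whose fluctuations are spread over many directions, and we follow the area spanned by $\hat e_n$ and $\hat z_n$. As long as this area is large, the orbit cannot pass close to the origin.

Take $p=2^d$, index the equations by the sign vectors $s\in\{-1,1\}^d$, and set
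\begin{align}\label{Hs}
H_s=d^{-2}I+(1-d^{-2})\,ss^{\top}/d.
\end{align}
Write $\mu H_s=\la I+\Delta_s$ with $\la=\mu\big(d^{-2}+(1-d^{-2})/d\big)$. Then
$$
\l\Delta_su,v\r=\frac{\mu(1-d^{-2})}{d}\sum_{j<k}s_js_k(u_jv_k+u_kv_j).
$$
The products $s_js_k$, $j<k$, are centered and orthonormal, and $ss^\top/d$ is a projection with mean $I/d$. For uniformly distributed $s$ we therefore have
\begin{align}\label{mom}
\EE[\Delta_s]=0,\qquad\EE[|\Delta_su|^2]=\sigma^2|u|^2,\qquad\EE[\l\Delta_su,v\r^2]\le\gamma\sigma^2|u|^2|v|^2,
\end{align}
where $\sigma^2=\mu^2(1-d^{-2})^2(d-1)/d^2$ and $\gamma=2/(d-1)$. Note that $\kappa:=\sigma^2/\la\to\mu$ as $d\to\infty$.

\begin{lemma}\label{lem:clock}
Let $\nu>1+a$. If $d$ is sufficiently large, then for every $\hat e_0\ne0$ the iteration (\ref{clock}) with the matrices (\ref{Hs}) satisfies $n^\nu|\hat e_n|^2\to\infty$ almost surely.
\end{lemma}

\begin{proof}
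Fix $d$ so large that $\la\le1/4$, $10\gamma<1$, and $\kappa':=(1-10\gamma)\kappa$ satisfies
\begin{align}\label{choice}
\mu-\kappa'<\min\{1/2,\ \nu-1-a\}.
\end{align}
We omit the hats and write $\Delta=\Delta_{i_n}$. In the one-step estimates below, $n$ exceeds a deterministic number, and the constants in $O(\cdot)$ depend only on $d$ and $\mu$.

{\it Step 1: the energy.} The recursion (\ref{clock}) is Algorithm \ref{alg} for the system $H_s^{1/2}x=0$ with $\d=0$. Its energy is
$$
V_n=|z_n|^2+\la n|e_{n-1}|^2.
$$
If $V_{n+1}=0$, then (\ref{clock}) gives $V_n=0$, so all $V_n$ are positive. By (\ref{V1}) and Lemma \ref{lem:V}, $V_n$ is a supermartingale with mean at most a constant times $n^{-a}$. By (M1), the probabilities $\PP(\sup_{n\ge2^k}V_n>k^22^{-ka})$ are summable. Hence almost surely
\begin{align}\label{Vas}
V_n\le n^{-a+o(1)}.
\end{align}

Put $h_n=\la n|e_n|^2/V_n$. We have $|z_n|\le V_n^{1/2}$, $|e_{n-1}|=O(n^{-1/2})V_n^{1/2}$ and $e_n-e_{n-1}=(z_n-e_{n-1})/(n+1)$. It follows that $h_n=O(1)$ and
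\begin{align}\label{hz}
\frac{|z_n|^2}{V_n}=1-h_n+O(n^{-1/2}),\qquad\frac{n^2|e_n-e_{n-1}|^2}{V_n}\le1+O(n^{-1/2}).
\end{align}
By (\ref{pol}),
$$
V_{n+1}-V_n=-2\l z_n,\Delta e_n\r+|\mu H_{i_n}e_n|^2-\la|e_n|^2-\la n|e_n-e_{n-1}|^2.
$$
Thus $v_n:=V_{n+1}/V_n-1$ satisfies
\begin{align}\label{vn}
v_n=O\Big(\sqrt{h_n/n}+\frac1n\Big),\qquad\EE_n[v_n]=O\Big(\frac1n\Big),\qquad\EE_n[v_n]\ge-\frac{h_n+\la}{n}-O(n^{-3/2}).
\end{align}

{\it Step 2: $h_n$ has logarithmic mean $1/2$.} Let $U_n=\l z_n,e_{n-1}\r$ and $\psi_n=U_n/V_n$, so that $\psi_n=O(n^{-1/2})$. Then
$$
U_{n+1}-U_n=\frac{|z_n|^2-U_n}{n+1}-\mu\l H_{i_n}e_n,e_n\r=O(1/n)V_n.
$$
Consequently
\begin{align*}
\psi_{n+1}-\psi_n&=\frac{(U_{n+1}-U_n)/V_n-\psi_nv_n}{1+v_n}\\
&=\frac{U_{n+1}-U_n}{V_n}-\psi_nv_n+O(n^{-3/2}).
\end{align*}
This increment is $O(1/n)$. By (\ref{hz}) and (\ref{vn}), its conditional mean is $(1-2h_n)/n+O(n^{-3/2})$. The martingale part of $\psi_n$ converges by (M3), and $\psi_n\to0$. Therefore
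\begin{align}\label{equi}
\sum_n\frac{1-2h_n}{n}\quad\mbox{converges almost surely}.
\end{align}

{\it Step 3: one step of the area.} Let $D_n$ be the Gram determinant of $(n+1)e_n$ and $z_n$. If $Q$ is the orthogonal projection onto $e_n^\perp$, then $D_n=(n+1)^2|e_n|^2|Qz_n|^2$. Since $(n+2)e_{n+1}=(n+1)e_n+z_{n+1}$ and $Qe_n=0$, we have
$$
D_{n+1}=(n+1)^2|e_n|^2|Qz_n-Q\Delta e_n|^2.
$$
As $D_n$ may be very small, we work with $R_n=D_n+n^{1/2}V_n^2$. Define $t_n=n^{1/2}V_n^2/R_n\in(0,1]$ and
\begin{align}\label{mn}
m_n=\frac{\sigma^2(n+1)^2|e_n|^4}{R_n}=\frac{\sigma^2}{\la^2}\Big(1+\frac1n\Big)^2\frac{t_nh_n^2}{n^{1/2}}=O(n^{-1/2}).
\end{align}
Then $R_{n+1}/R_n=1+J_1-J_2+J_3$, where
\begin{gather*}
J_1=\frac{(n+1)^2|e_n|^2|Q\Delta e_n|^2}{R_n},\qquad J_2=\frac{2(n+1)^2|e_n|^2\l Qz_n,\Delta e_n\r}{R_n},\\
J_3=t_n\left((1+1/n)^{1/2}(1+v_n)^2-1\right).
\end{gather*}
From (\ref{mom}) and $D_n\le R_n$ we obtain
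\begin{gather*}
J_1=O(m_n),\qquad\EE_n[J_1]\ge(1-\gamma)m_n,\\
J_2=O(m_n^{1/2}),\qquad\EE_n[J_2]=0,\qquad\EE_n[J_2^2]\le4\gamma m_n.
\end{gather*}
From (\ref{vn}), $(1+v_n)^2\ge1+2v_n$ and $\la\le1/4$ we obtain
$$
J_3^2=O\Big(\frac{t_nh_n}{n}+\frac1{n^2}\Big),\qquad\EE_n[J_3]\ge-\frac{2t_nh_n}{n}-O(n^{-3/2}).
$$
All three terms are $O(n^{-1/4})$, and (\ref{mn}) shows that $t_nh_n/n=O(m_n^{1/2}n^{-3/4})$.

Let $Z_n=\log(R_{n+1}/R_n)$. We use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, together with $(J_1-J_2+J_3)^2\le4J_1^2+2J_2^2+4J_3^2$. For large $n$ this gives
\begin{align}\label{drift}
\begin{split}
\EE_n[Z_n]&\ge(1-9\gamma)m_n-O\left(m_n^2+m_n^{1/2}n^{-3/4}+n^{-3/2}\right)\\
&\ge(1-10\gamma)m_n-O(n^{-3/2}),
\end{split}
\end{align}
where the last step uses $m_n=O(n^{-1/2})$ and Young's inequality. The same bounds give $\EE_n[Z_n^2]=O(m_n+n^{-3/2})$.

{\it Step 4: growth of the area.} By (\ref{hz}),
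$$
R_n\le(n+1)^2|e_n|^2|z_n|^2+n^{1/2}V_n^2=\frac{nV_n^2}{\la}\left(h_n(1-h_n)+O(n^{-1/2})\right).
$$
Since $h(1-h)\le1/4$ and $4h^2\ge1-2(1-2h)$ for all real $h$, we find
$$
m_n\ge\frac{4\kappa h_n^2}{n}-O(n^{-3/2})\ge\frac\kappa n-\frac{2\kappa(1-2h_n)}{n}-O(n^{-3/2}).
$$
In view of (\ref{equi}), $\sum_{k\le n}m_k\ge(\kappa-o(1))\log n$ almost surely. By (M3), the martingale part of $\log R_n$ is $o(\sum_{k\le n}m_k)$. Summing (\ref{drift}) now yields $R_n\ge n^{\kappa'-o(1)}$.

By (\ref{Vas}) we have $n^{1/2}V_n^2\le n^{\mu-1/2+o(1)}$, which is negligible by (\ref{choice}). Hence $D_n\ge n^{\kappa'-o(1)}$. Finally, $D_n\le(n+1)^2|e_n|^2V_n$, (\ref{Vas}) and $\mu=1-2a$ give
$$
|e_n|^2\ge n^{\kappa'-2+a-o(1)}=n^{-(1+a)-(\mu-\kappa')-o(1)}.
$$
The assertion follows from (\ref{choice}).
\end{proof}

\subsection{\bf Saturation}

We can now show that the exponent in Theorems \ref{thm:up} and \ref{thm:prob} is optimal.

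\begin{theorem}\label{thm:low}
Let $0<\mu<1$ and $\ep>0$. There are an integer $p$, compact injective operators $A_1,\dots,A_p$ of norm one, and a solution with $x^\dag-x_0\in\bigcap_{k\ge1}\emph{Ran}((A^*A)^k)$, with the following property. For the data (\ref{data}) and any $\tau\ge1$, almost surely Algorithm \ref{alg} satisfies
\begin{align}\label{low}
\inf_{n\ge\d^{-2}}\|x_n^\d-x^\dag\|^2\ge\d^{\theta+\ep}\quad\mbox{for all sufficiently small }\d.
\end{align}
If $p\ge1$ is prescribed, the same statement holds with $2/3$ in place of $\theta$.
\end{theorem}

\begin{proof}
By (\ref{theta}), $2-2/(1+a)=\theta$. Choose $\nu>1+a$ with $2-2/\nu\le\theta+\ep/2$. The first statement follows from Lemma \ref{lem:clock}, and from Lemma \ref{lem:noise} with $\ep/2$ in place of $\ep$.

For prescribed $p$, take $H_i=\mbox{diag}(1,1/4)$ for all $i$, and $\hat e_0=(1,1)$. The coordinates of $(n+1)\hat e_n$ solve
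$$
(n+1)q_{n+1}=(2n+2-t)q_n-(n+1)q_{n-1},\qquad q_{-1}=0,\quad q_0=1,
$$
with $t=\mu$ and $t=\mu/4$, respectively. This is the recurrence of the Laguerre polynomials $L_n^{(1)}(t)$. Fej\'er's formula \cite[Theorem 8.22.1]{S} states that, for fixed $t>0$,
$$
L_n^{(1)}(t)=\pi^{-1/2}e^{t/2}t^{-3/4}n^{1/4}\cos(2\sqrt{nt}-3\pi/4)+O(n^{-1/4}).
$$
The periodic functions $\cos(2\phi-3\pi/4)$ and $\cos(\phi-3\pi/4)$ have no common zero. Taking $\phi=\sqrt{n\mu}$, we get $\liminf n^{3/2}|\hat e_n|^2>0$. Lemma \ref{lem:noise} then applies with $\nu=3/2$.
\end{proof}

\begin{remark}
By (\ref{low}), $\EE[\|x_n^\d-x^\dag\|^2]\ge\frac12\d^{\theta+\ep}$ for small $\d$ and all $n\ge\d^{-2}$. By Lemma \ref{lem:dual}, the same iteration has mean square error $O(\d)$ at $n\sim p/\d$. Semi-convergence thus persists: after reaching the benchmark accuracy, the error grows by a negative power of $\d$ and never recovers. The examples also apply to the Banach space method in \cite[Remark 3.2]{JL}, which reduces to Algorithm \ref{alg} for the penalty $\frac12\|x-x_0\|^2$.
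\end{remark}

\subsection{\bf The threshold for $\tau$}

Finally we show that the constant $2/(2-\mu)$ in Theorem \ref{thm:prob} cannot be lowered. Below it, the iterates can bounce between two nearly parallel constraints and drift along them. The proof has to ensure that momentum does not break this pattern.

\begin{theorem}\label{thm:tau}
Let $1\le\tau<2/(2-\mu)$. There are two operators $A_1,A_2$ of norm one with the following property. For every $\d>0$ and $K>1$ there are a solution satisfying (\ref{SC}) with $\rho=2\d$, and data with $\d_1=\d_2=\d/\sqrt2$, such that with probability at least $1-1/K$ the iterates of Algorithm \ref{alg} converge to a point at distance at least $K$ from $x^\dag$.
\end{theorem}

\begin{proof}
By scaling we may take $\d_1=\d_2=1$. For small $\ep>0$, choose unit vectors $a_1,a_2\in\RR^2$ with $\l a_1,a_2\r=-(1-\ep^3)$, and set
$$
A_ix=\l a_i,x\r,\qquad x^\dag=0,\qquad y_i^\d=-\beta,\qquad x_0=\frac{\mu\tau}{2(2-\ep^3)}(a_1-a_2),
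$$
where $\beta=\tau(1-\mu/2)+\ep$. The assumption on $\tau$ gives $\beta\le1$ for small $\ep$, so the data are admissible. Since $\mu\tau<2$, condition (\ref{SC}) holds with $\rho=2$.

We will show that, with probability tending to one as $\ep\to0$, the iterates converge to a point of squared norm at least $c/\ep$. Here and below, constants depend only on $\mu$ and $\tau$. The theorem then follows by taking the direct sum of these operators over a sequence $\ep\to0$, placing the initial error and the noise in one summand, and translating to any prescribed initial guess.

Put $\zeta_{n,i}=\l a_i,z_n\r+\beta-\tau$, so that $\zeta_0=(\ep,\ep-\mu\tau)$, and let
$$
q_{n,i}=\sum_{l=0}^n\zeta_{l,i}=(n+1)(r_{n,i}-\tau),\qquad q_{-1,i}=0.
$$
As long as all $\zeta_{l,i}\ge-\tau$, the residuals are nonnegative, and $\chi_{n,i}=1$ exactly when $q_{n,i}>0$. An active step with index $j$ and residual $\tau+\pi$ lowers $\zeta_j$ by $\mu(\tau+\pi)$ and raises the other coordinate by $\mu(1-\ep^3)(\tau+\pi)$.

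Let {\it phase $k$} consist of the indices $n$ preceded by exactly $k-1$ active steps. The vector $\zeta$ is constant on each phase. Put $j=1$ for odd $k$ and $j=2$ for even $k$, let $j'=3-j$, and let $\alpha_k$ be the value of $\zeta_j$ in phase $k$. If $m$ is the first index of the phase, our induction hypothesis is
\begin{align}\label{inv}
\begin{gathered}
\alpha_k\ge-\mu\tau,\qquad-\mu\tau\le\zeta_{j'}\le-\mu\tau/2,\qquad q_{m-1,j}\le0,\qquad q_{m,j'}\le-\mu\tau/2,\\
\zeta_1+\zeta_2\le2\ep-\mu\tau-(k-1)\mu\tau\ep^3.
\end{gathered}
\end{align}
It holds for $k=1$. It implies that $\alpha_k\le2\ep-(k-1)\mu\tau\ep^3$ and that $q_{n,j'}<0$ throughout the phase. If $\alpha_k\le0$, no further step is active.

Suppose that $\alpha_k>0$, which requires $k=O(\ep^{-2})$. Then $q_{n,j}$ first becomes positive at a stopping time $t_k\ge m$. The phase ends at the first $n_k\ge t_k$ with $i_{n_k}=j$. The waiting time $\ell_k=n_k-t_k$ exceeds $\ep^{-1/2}$ with conditional probability at most $2^{-\ep^{-1/2}}$. We discard these events, whose total probability is $O(\ep^{-2}2^{-\ep^{-1/2}})$.

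Now $0<q_{n_k,j}\le(\ell_k+1)\alpha_k$. The residual at the active step is therefore $\tau+\pi_k$ with
\begin{align}\label{pen}
0<\pi_k\le\frac{\ell_k+1}{n_k+1}\,\alpha_k\le\alpha_k.
\end{align}
After this step, $\zeta_j=\alpha_k-\mu\tau-\mu\pi_k$ lies in $[-\mu\tau,2\ep-\mu\tau]$, and for small $\ep$
$$
q_{n_k+1,j}\le2\ep(\ell_k+2)-\mu\tau\le-\mu\tau/2.
$$
The coordinate $\zeta_{j'}$ increases, and $\zeta_1+\zeta_2$ decreases by at least $\mu\tau\ep^3$. If $L_k$ is the length of phase $k$, then $q_{n_k,j'}\le-L_k\mu\tau/2$. This proves (\ref{inv}) for $k+1$.

In the next phase $q_{n,j'}$ grows by at most $2\ep$ per step, so $L_{k+1}\ge L_k\mu\tau/(4\ep)$. Hence $n_k+1\ge(\mu\tau/(4\ep))^{k-1}$, and (\ref{pen}) gives $\sum_{k\ge2}\pi_k=O(\ep^{3/2})$. Also $\pi_1=\alpha_1=\ep$, and $\alpha_2\ge\ep$ for small $\ep$. Moreover,
$$
\alpha_{k+2}=\alpha_k-\mu(\tau+\pi_k)+\mu(1-\ep^3)(\tau+\pi_{k+1})\ge\alpha_k-\mu\pi_k-\mu\tau\ep^3.
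$$
The last phase $k_*$ therefore satisfies
$$
0\ge\alpha_{k_*}\ge(1-\mu)\ep-O(\ep^{3/2})-k_*\mu\tau\ep^3,
$$
so that $k_*\ge c\ep^{-2}$. The iterates converge to the final value $z_\infty$ of $z_n$. By (\ref{inv}),
$$
\l a_1+a_2,z_\infty\r=\zeta_1+\zeta_2-(2\ep-\mu\tau)\le-(k_*-1)\mu\tau\ep^3\le-c\ep.
$$
Since $|a_1+a_2|^2=2\ep^3$, we conclude that $|z_\infty|^2\ge c/\ep$.
\end{proof}

\begin{remark}
In Theorem \ref{thm:tau} the solution depends on $\d$ and $K$, whereas in Theorem \ref{thm:low} it is fixed. Both are worst case statements, and neither conflicts with the good behavior reported in \cite{JL} for particular integral equations with random noise.
\end{remark}

\section{\bf Conclusion}\label{sect4}

For $\tau\ge(1-\mu)^{-1/2}$, the best exponent valid for the limiting mean square error of Algorithm \ref{alg} on all systems is $2(1-\mu)/(3-\mu)$, under the benchmark source condition or any stronger H\"older condition. For bounds in probability that are uniform over the source set, with comparable noise levels, the critical value of $\tau$ is $2/(2-\mu)$. Three questions are not settled here. For a fixed number of equations we have only placed the optimal exponent between $2(1-\mu)/(3-\mu)$ and $2/3$. We do not know whether the mean square bound extends to $2/(2-\mu)<\tau<(1-\mu)^{-1/2}$. The borderline case $\tau=2/(2-\mu)$ also remains open.

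\end{document}
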